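# LOCAL NONCONVERGENCE OF THE PROXIMAL METHOD OF MULTIPLIERS AND THE CRITICAL GROWTH RATE OF ITS PENALTY PARAMETERS

Claude

*Autonomous unpublished manuscript*

This paper asks whether the proximal method of multipliers converges near a saddle point of a polynomial program when no constraint qualification is assumed. It need not. We give three polynomial equations in three unknowns, with a unique solution, for which the method stays away from that solution for every constant penalty parameter. This happens from all small starting points in an open cone, although the classical method of multipliers, with exact minimization, terminates in two steps. For penalty parameters $c(k+1)^p$ with $c\ge1$, $p\ge0$, and globally solved subproblems, we show that the primal iterates approach the solution set of every continuous problem over a compact set with a Lagrangian saddle point if and only if $p\ge1$. No $p>0$ guarantees bounded multipliers, while superpolynomial growth does for semialgebraic problems of this kind. As an application, Douglas–Rachford splitting fails to converge locally for a subspace and a smooth algebraic manifold that touch at a single point.

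**1. Introduction.** Let $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be continuous, let $X$ be a closed set, and let $K$ be a closed convex cone. We study the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in X,\ \ F(x)\in K.$$

The *proximal method of multipliers* of Rockafellar (1976) results from applying the proximal point algorithm to the Karush-Kuhn-Tucker (KKT) conditions of $(P)$. For convex problems, it converges whenever the Lagrangian has a saddle point and the penalty parameters $c_k$ are bounded away from zero.

Pennanen (2002) showed that convexity is not needed for local convergence. It suffices that the $c_k$ be large and that the inverse of the KKT mapping have a Lipschitz localization or, more generally, be locally maximal hypomonotone. He proposed the latter property as a general constraint qualification. In his analysis, as in the convex one, the proximal term leads to stronger conclusions than are available for the classical method of multipliers. This theory was developed further by Iusem et al. (2003) and Combettes and Pennanen (2004). Related results for the classical method rest on second-order sufficiency (Fernández and Solodov 2012) or variational sufficiency (Rockafellar 2023).

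For polynomial or analytic data, one may hope that no regularity assumption is needed at all. This is so for descent methods, thanks to the Łojasiewicz inequality; see Attouch and Bolte (2009) for proximal minimization and Noll and Rondepierre (2016) for alternating projections. For a multiplier method, the natural remaining hypothesis is a saddle point of the augmented Lagrangian, which is essentially necessary for convergence with bounded penalties (Dolgopolik 2024). Łojasiewicz-type analyses of multiplier methods, such as Bolte et al. (2018) and Liu et al. (2026), do not reach this setting, because they control the dual steps by the primal ones.

We show that this hope is unfounded, and we determine what the penalty parameters must do instead. With $t\in\mathbb R$ and $z\in\mathbb C$, take $f=0$ and the constraints

$$(1+it)\,z\,\big(|z|^4-i(|z|^2-t^2)^2\big)=0,\qquad t^3(|z|^2-t^2)=0 .$$

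The origin is the only solution, and with the multiplier $0$ it is a global saddle point of the ordinary Lagrangian. Nevertheless, *for every large constant penalty parameter, the method stays away from the solution when started at any small point of a fixed open cone*. One more term makes this true for all positive penalty parameters (Theorem 5). The proximal term is the cause, since the classical method solves the same problem in two steps.

Slow growth of the penalties is no remedy. For $c_k=c(k+1)^p$ with $c\ge1$, compact $X$, and globally solved subproblems, *a Lagrangian saddle point guarantees primal convergence to the solution set exactly when $p\ge1$* (Corollary 7). For every $p>0$ the multipliers can be unbounded, whereas superpolynomial growth keeps them bounded on semialgebraic problems. The sufficiency proofs start from the standard comparison of an iterate with a feasible point, used with superlinearly growing penalties by Grapiglia and Yuan (2021), among others. The main work lies in the necessity.

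The example also bears on Douglas–Rachford splitting for feasibility problems. Local convergence is known under transversality-type conditions (Hesse and Luke 2013, Phan 2016) and for finite unions of convex sets (Bauschke and Noll 2014). A damped variant can be analyzed for semialgebraic sets (Li and Pong 2016). Known failures include a spiral construction that is not semialgebraic (Bauschke and Noll 2014), periodic orbits away from the solutions (Borwein et al. 2018), and numerically observed nonconvergence on a weakly convex problem (Calcan et al. 2026). Our example appears to be the first with smooth algebraic sets and failure from points arbitrarily close to the solution.

The mechanism is as follows. For homogeneous constraints, the primal-dual flow conserves a quadratic energy. We arrange an attracting periodic orbit on every energy level and add a higher-order term that feeds energy into it. Close to the solution, this input exceeds the dissipation of the proximal step. That discrete min-max methods inherit attracting cycles of the flow is known (Hsieh et al. 2021). The point here is that the cycles accumulate at a global saddle point and carry the iterates away from it.

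Section 2 contains the positive results. The attracting cone is constructed in §3, and the main negative results are proved in §§4 and 5. Sections 6 and 7 treat Douglas–Rachford splitting and explicit methods.

**2. The proximal method of multipliers.** We write $|\cdot|$ for the Euclidean norm, $P_C$ for the projection on a set $C$, and $K^*$ for the polar of $K$. The solution set $S$ of $(P)$ is assumed nonempty, and the optimal value is $f^*$.

**Algorithm 1** (Proximal Method of Multipliers).

*Step* 0. Choose $(x_0,y_0)$ and positive numbers $c_k$, and set $k=0$.

*Step* 1. Let $x_{k+1}$ be any global minimizer over $X$ of

$$f(x)+\frac1{2c_k}|x-x_k|^2+\frac1{2c_k}\operatorname{dist}\big(y_k+c_kF(x),K\big)^2 .$$

*Step* 2. Set $y_{k+1}=P_{K^*}(y_k+c_kF(x_{k+1}))$, increase $k$ by one, and return to Step 1.

The classical method omits the second term in Step 1. For equality constraints, $K=\{0\}$ and $y_{k+1}=y_k+c_kF(x_{k+1})$.

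Our hypothesis is that, for some $\bar y$ and $\sigma\ge0$,

$$f(x)+\langle\bar y,u\rangle+\frac\sigma2|u|^2\ge f^*\qquad\forall\,x\in X,\ u\in F(x)-K. \tag{1}$$

This says that $\bar y$ and any $\bar x\in S$ form a saddle point of the augmented Lagrangian; see Rockafellar (1974). The case $\sigma=0$ is that of the ordinary Lagrangian. Local saddle points are covered by taking $X$ to be a small ball.

THEOREM 1. *Assume that $X$ is compact and that (1) holds, and let Algorithm 1 start from any point.*

(a) *If $\liminf c_k/k>4\sigma$, then $\operatorname{dist}(x_k,S)\to0$.*

(b) *If $f,F,X,K$ are semialgebraic and $\sum c_k^{-\theta}<\infty$ for every $\theta>0$, then $\operatorname{dist}(x_k,S)\to0$ and $\{y_k\}$ is bounded.*

PROOF. Fix $\sigma'>\sigma$, with $4\sigma'<\liminf c_k/k$ in case (a). For pairs $(x,u)$ as in (1), let

$$g(x,u)=f(x)-f^*+\langle\bar y,u\rangle+\frac{\sigma'}2|u|^2\ \ge\ \frac{\sigma'-\sigma}2|u|^2 .$$

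If $g$ tends to zero along a sequence of such pairs, then $u\to0$ and, by compactness, $\operatorname{dist}(x,S)\to0$. Since $X$ is bounded, for each $\delta>0$ there is thus a $C_\delta$ with

$$\operatorname{dist}(x,S)^2\le\delta+C_\delta\,g(x,u). \tag{2}$$

Put $u_{k+1}=(y_{k+1}-y_k)/c_k$, which lies in $F(x_{k+1})-K$ because $P_K+P_{K^*}=I$. Write $g_k=g(x_k,u_k)$, $E_k=|y_k-\bar y|^2$, and $D_k=\operatorname{dist}(x_k,S)^2$. Comparing $x_{k+1}$ in Step 1 with a point of $S$ nearest to $x_k$ gives

$$2c_k\big(f(x_{k+1})-f^*\big)+|y_{k+1}|^2\le|y_k|^2+D_k .$$

It follows that

$$E_{k+1}+2c_kg_{k+1}\le E_k+D_k+\sigma'c_k|u_{k+1}|^2\le E_k+D_k+\frac{2\sigma'}{c_k}(E_k+E_{k+1}).$$

In both cases $c_k\to\infty$. Hence $W_{k+1}=E_{k+1}+2c_kg_{k+1}$ satisfies, for large $k$,

$$W_{k+1}\le q_k(E_k+D_k),\qquad q_k=\frac{c_k+2\sigma'}{c_k-2\sigma'}. \tag{3}$$

In case (a), $q_k\le1+\beta/k$ for some $\beta\in(0,1)$ and all large $k$. Given $\delta>0$, (2) and (3) then yield $W_{k+1}\le(1+\beta/k)(W_k+\delta)$ for large $k$. The numbers $U_k=W_k-2\delta k/(1-\beta)$ therefore satisfy $U_{k+1}\le(1+\beta/k)U_k$, so their positive parts are $O(k^\beta)$. As $\delta$ is arbitrary, $W_k=o(k)$. Thus $g_k\to0$ and $D_k\to0$.

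In case (b), we use the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7): if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h$ vanishes wherever $g$ does, then some power of $|h|$ is at most a constant times $|g|$. Apply it to the pairs with $|u|\le1$, and note that $g$ is bounded away from zero on the others. This gives $D_k\le Cg_k^\nu$ for some $\nu\in(0,1)$. By Young's inequality,

$$D_k\le2c_{k-1}g_k+C'c_{k-1}^{-\nu/(1-\nu)}.$$

The last term is summable, and so is $q_k-1$. By (3), $\{W_k\}$ is bounded, which proves both claims. □

**3. An attracting cone for the primal-dual flow.** Fix an odd integer $d\ge5$. We write $x=(t,z)\in\mathbb R\times\mathbb C$, $y=(\zeta,\mu)\in\mathbb C\times\mathbb R$, and $w=(x,y)\in\mathbb R^6$, where $\mathbb C$ carries the inner product $\operatorname{Re}(\bar\zeta\zeta')$. Define $H=(H_1,H_2)$ by

$$H_1(x)=z|z|^{d-5}\big(|z|^4-i(|z|^2-t^2)^2\big),\qquad H_2(x)=t^{d-2}(|z|^2-t^2).$$

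This is an odd polynomial mapping of $\mathbb R^3$ to itself, homogeneous of degree $d$. It vanishes only at the origin, since $|H_1(x)|\ge|z|^d$ and $H_2(t,0)=-t^d$.

For a smooth $G:\mathbb R^3\to\mathbb R^3$, let

$$V_G(w)=\big(-\nabla G(x)^*y,\ G(x)\big).$$

We equip $\mathbb R^6$ with the norm $\|w\|^2=|x|^2+d|y|^2$ and its inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. By Euler's identity, $\langle\!\langle V_H(w),w\rangle\!\rangle=0$. Finally, put

$$J(w)=\operatorname{Im}\big(\bar\zeta H_1(x)\big).$$

LEMMA 2. *There are a nonempty open cone $\Gamma\subset\mathbb R^6\setminus\{0\}$ and constants $\alpha_0,\eta_0>0$, depending only on $d$, such that every $w\in\Gamma$ has the following properties.*

(a) *$t\ge\alpha_0\|w\|$, $|z|\ge\alpha_0\|w\|$, and $J(w)\ge\alpha_0\|w\|^{d+1}$.*

(b) *If $0<c\|w\|^{d-1}\le\eta_0$ and $\|e\|\le\eta_0\|w\|^d$, then $w+c(V_H(w)+e)\in\Gamma$.*

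PROOF. On the open cone $U=\{t>0,\ J>0\}$, write $z=re^{i\theta}$, $\zeta=\rho e^{i\vartheta}$, and $H_1=Ae^{i(\theta+\varphi)}$, where

$$A=r^{d-4}\sqrt{r^8+(r^2-t^2)^4},\qquad\varphi=-\arctan\frac{(r^2-t^2)^2}{r^4}.$$

Let $\psi\in(0,\pi)$ be the argument of $\bar\zeta H_1$. Then $\psi\equiv\theta+\varphi-\vartheta$ modulo $2\pi$, and $\langle y,H(x)\rangle=\rho A\cos\psi+\mu H_2$. Along $\dot w=V_H(w)$ we have $\dot\theta=\rho Ar^{-2}\sin\psi$ and $\dot\vartheta=A\rho^{-1}\sin\psi$, and

$$\begin{aligned}
\dot t&=-\rho A_t\cos\psi+\rho A\varphi_t\sin\psi-\mu\,\partial_tH_2,\\
\dot r&=-\rho A_r\cos\psi+\rho A\varphi_r\sin\psi-\mu\,\partial_rH_2,\\
\dot\rho&=A\cos\psi,\qquad\dot\mu=H_2,\\
\dot\psi&=\varphi_t\dot t+\varphi_r\dot r+A(\rho r^{-2}-\rho^{-1})\sin\psi .
\end{aligned}$$

Introduce the coordinates

$$\xi(w)=\Big(\frac{r-t}t,\ \frac{\rho-r}t,\ \psi-\frac\pi2,\ \frac\mu t\Big).$$

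The equations above do not involve $\theta$. By homogeneity they give $\dot\xi=t^{d-1}Y(\xi)$ for a vector field $Y$ that is smooth near $0\in\mathbb R^4$.

We linearize at $t=1$, $\xi=0$. There $A=1$, $A_r=d$, and $A_t=0$. To first order in $\xi$, we have $\varphi_t=-\varphi_r=8\xi_1$, $H_2=2\xi_1$, and $\cos\psi=-\xi_3$. Consequently, to first order,

$$\dot t=8\xi_1+2\xi_4,\quad\dot r=d\xi_3-8\xi_1-2\xi_4,\quad\dot\rho=-\xi_3,\quad\dot\psi=2\xi_2,\quad\dot\mu=2\xi_1 .$$

Thus $Y(0)=0$ and

$$\nabla Y(0)=\begin{pmatrix}-16&0&d&-4\\8&0&-d-1&2\\0&2&0&0\\2&0&0&0\end{pmatrix}.$$

The characteristic polynomial is

$$\lambda^4+16\lambda^3+(2d+10)\lambda^2+16(d+2)\lambda+8(d+2).$$

By the Routh–Hurwitz criterion, a quartic $\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$ with positive coefficients has all its roots in the open left half-plane if $a_1a_2a_3-a_3^2-a_1^2a_4>0$. Here this number is $256\,d(d+2)$.

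By Lyapunov's theorem, there are a positive definite quadratic form $Q$ and $\delta,\omega>0$ such that $\langle\nabla Q,Y\rangle\le-\omega Q$ and $\max_i|\xi_i|\le1/4$ on $\{Q\le\delta\}$. Let $q=Q\circ\xi$ and

$$\Gamma=\{w\in U\mid q(w)<\delta\}.$$

On $\Gamma$, the ratios $r/t$ and $\rho/t$ lie in $[1/2,3/2]$, $|\mu|\le t$, and $\sin\psi\ge1/2$. This gives (a), and it shows that the unit vectors of $\Gamma$ lie in a compact subset of $U$.

In (b) we may assume, by homogeneity, that $\|w\|=1$. The first two derivatives of $q$ are bounded on a neighborhood of the compact set just mentioned. So with $\omega'=\omega\alpha_0^{d-1}$ and small $\eta_0$, Taylor's formula gives

$$q\big(w+c(V_H(w)+e)\big)\le(1-\omega'c)\,q(w)+Cc\,(\|e\|+c),$$

where $C$ depends only on $d$. The right side is less than $\delta$ if $\omega'\eta_0<1$ and $2C\eta_0\le\omega'\delta$. □

**4. Nonconvergence with bounded penalties.** For a parameter $\kappa\ge0$, define

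$$F(x)=\Big(\big(1+i(t-\kappa t^2)\big)H_1(x),\ H_2(x)\Big). \tag{4}$$

The only zero of $F$ is again the origin. Since $\nabla F(x)x=d\,F(x)+\big(i(t-2\kappa t^2)H_1(x),0\big)$, we have

$$\langle\!\langle V_F(w),w\rangle\!\rangle=(1-2\kappa t)\,tJ(w), \tag{5}$$

which is positive at small points of $\Gamma$. The next lemma weighs this gain against the dissipation of an implicit step. The balance occurs at the scale

$$m(c)=\min\{\kappa^{-1},\ c^{-1/(d-2)}\},$$

where $0^{-1}=\infty$.

LEMMA 3. *There are constants $0<a<1<b$ and $0<\eta<1/8$, depending only on $d$, with the following property. Let $c>0$, $w\in\Gamma$, and $\epsilon=\|w\|\le\min\{\eta,4b\,m(c)\}$. Suppose that*

$$w^+=w+c\big(V_F(w^+)+e\big),\qquad\|w^+\|\le d\epsilon,\qquad\|e\|\le\eta\epsilon^{d+1}. \tag{6}$$

*Then $w^+\in\Gamma$, and $\epsilon^+=\|w^+\|$ lies in $[\epsilon/2,2\epsilon]$. Moreover,*

(a) *if $\epsilon\le a\,m(c)$, then $\epsilon^+\ge\epsilon+ac\,\epsilon^{d+1}$;*

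(b) *if $\epsilon\ge b\,m(c)$, then $\epsilon^+\le\epsilon-ac^2\epsilon^{2d-1}$.*

PROOF. By Lemma 2(a) and homogeneity, there is an $\alpha\in(0,1)$, depending only on $d$, such that

$$2\alpha\epsilon^d\le\|V_H(w)\|\le\frac{\epsilon^d}{2\alpha},\qquad t'\ge\alpha\epsilon,\qquad\alpha\epsilon^{d+2}\le t'J(w')\le\frac{\epsilon^{d+2}}\alpha$$

whenever $w,w'\in\Gamma$, $\|w\|=\epsilon$, and $\|w'\|\in[\epsilon/2,2\epsilon]$. Set $a=\alpha^3/12$ and $b=8/\alpha^3$. The constants in the following $O$-terms depend only on $d$.

We have $\kappa\epsilon\le4b$ and $c\epsilon^{d-2}\le(4b)^{d-2}$. The first bound gives $V_F-V_H=O(\epsilon^{d+1})$ on the ball of radius $d\epsilon$. The second gives $c\epsilon^{d-1}=O(\epsilon)$, and hence $w^+-w=O(\epsilon^2)$. Therefore

$$Z:=V_F(w^+)+e=V_H(w)+O(\epsilon^{d+1}).$$

If $\eta<\alpha/8$ is small enough, then Lemma 2(b) yields $w^+\in\Gamma$, and we also have $\epsilon^+\in[\epsilon/2,2\epsilon]$ and $\alpha\epsilon^d\le\|Z\|\le\epsilon^d/\alpha$. Expanding $\|w\|^2=\|w^+-cZ\|^2$ and using (5), we obtain

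$$(\epsilon^+)^2-\epsilon^2=2cR-c^2\|Z\|^2,\qquad R=(1-2\kappa t^+)\,t^+J(w^+)+\langle\!\langle e,w^+\rangle\!\rangle, \tag{7}$$

where $|\langle\!\langle e,w^+\rangle\!\rangle|\le\alpha\epsilon^{d+2}/4$.

In case (a), $2\kappa t^+\le4a\le1/2$, so $R\ge\alpha\epsilon^{d+2}/4$. Also $c\epsilon^{d-2}\le a$, so $c^2\|Z\|^2\le\alpha c\,\epsilon^{d+2}/4$. The difference in (7) is thus at least $\alpha c\,\epsilon^{d+2}/4$.

In case (b), either $\kappa\epsilon\ge b$ or $c\epsilon^{d-2}\ge b$. The first alternative gives $\kappa t^+\ge1$ and $R\le0$. The second gives

$$2cR\le4c\,\epsilon^{d+2}/\alpha\le\alpha^2c^2\epsilon^{2d}/2 .$$

Either way, the difference in (7) is at most $-\alpha^2c^2\epsilon^{2d}/2$.

Both claims follow on dividing by $\epsilon^++\epsilon\le3\epsilon$. □

PROPOSITION 4. *Let $c_k\to\bar c\in(0,\infty)$, and assume that $\bar m=m(\bar c)\le\eta/(3b)$. There is a $\delta>0$ with the following property. Suppose that $w_0\in\Gamma$, $\|w_0\|<\delta$, and that the step from $w_k$ to $w_{k+1}$ satisfies (6) with $c=c_k$ whenever $\|w_k\|\le\min\{\eta,4b\,m(c_k)\}$. Then $w_k\in\Gamma$ for all $k$, and*

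$$\tfrac38a\bar m\le\|w_k\|\le3b\bar m\qquad\text{for all large }k.$$

PROOF. Write $\epsilon_k=\|w_k\|$ and $m_k=m(c_k)$. Choose $k_1$ so that $m_k\in[\frac34\bar m,\frac32\bar m]$ for $k\ge k_1$. A step covered by Lemma 3 at most doubles the norm. So for small $\delta$, the lemma covers the first $k_1$ steps and $\epsilon_{k_1}\le3b\bar m$.

Let $k\ge k_1$, $w_k\in\Gamma$, and $\epsilon_k\le3b\bar m$. Then $\epsilon_k\le\min\{\eta,4bm_k\}$, and the lemma applies again. If $\epsilon_k\ge bm_k$, the norm decreases. Otherwise $\epsilon_{k+1}\le2bm_k\le3b\bar m$. This proves the upper bound and the invariance of $\Gamma$.

As long as $\epsilon_k\le\frac34a\bar m$, Lemma 3(a) increases the norm by at least $ac_k\epsilon_k^{d+1}$. The norm therefore exceeds this level eventually. Since no step more than halves it, it never again falls below $\frac38a\bar m$. □

We can now state the first main result. For $d=5$, let $\kappa_0=3b/\eta$.

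THEOREM 5. *Consider $(P)$ with $f=0$, $K=\{0\}$, $X=\mathbb R^3$ or $X=[-2,2]^3$, and $F$ given by (4) with $d=5$. Its unique solution is $0$, and (1) holds with $\bar y=0$ and $\sigma=0$. Let $c_k\to\bar c\in(0,\infty)$, and assume that*

$$\max\{\kappa,\bar c^{\,1/3}\}\ge\kappa_0 .$$

(a) *If $(x_0,y_0)\in\Gamma$ is small enough, then every sequence generated by Algorithm 1 is bounded and satisfies*

$$\liminf|x_k|>0,\qquad\liminf|F(x_k)|>0 .$$

(b) *If $y_0$ is small enough, the classical method of multipliers gives $(x_2,y_2)=(0,0)$.*

PROOF. The statements about the problem are immediate. Comparing $x_{k+1}$ with $0$ in Step 1 gives

$$|x_{k+1}-x_k|^2+|y_{k+1}|^2\le|x_k|^2+|y_k|^2 . \tag{8}$$

Hence $|x_{k+1}|\le2\|w_k\|$ and $\|w_{k+1}\|\le\sqrt{4+d}\,\|w_k\|\le d\|w_k\|$. If $\|w_k\|\le\eta$, then $x_{k+1}$ is interior to $X$. Its stationarity, together with Step 2, says that $w_{k+1}=w_k+c_kV_F(w_{k+1})$. So (6) holds with $e=0$. Part (a) now follows from Proposition 4, Lemma 2(a), and the bound $|F(x)|\ge|z|^5$.

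Since $H$ is odd and vanishes only at $0$, its Brouwer degree on the unit ball is odd, by Borsuk's theorem. Replacing $t-\kappa t^2$ in (4) by $\lambda(t-\kappa t^2)$, $0\le\lambda\le1$, connects $H$ to $F$ without creating zeros. Thus $F$ has nonzero degree, and $F(X)$ contains a neighborhood of $0$. The classical method minimizes $|y_k+c_kF(x)|$ over $X$. For small $y_0$ it gives $y_1=0$, and then $x_2=0$ and $y_2=0$. □

With $\kappa=\kappa_0$, one problem defeats every constant penalty parameter. With $\kappa=0$, we obtain the example of the introduction. The Jacobian of $F$ vanishes at the solution, so there is no conflict with convergence theorems that assume strong regularity.

The failure is not confined to a thin set. Let $\pi_0>0$ be the fraction of the Euclidean unit sphere occupied by $\Gamma$, and take $l$ independent copies of the problem. The algorithm treats the copies separately. For a starting point drawn uniformly from a small ball about the origin, the directions of the $l$ blocks are independent and uniform. The method therefore fails with probability at least $1-(1-\pi_0)^l$, which is arbitrarily close to one for large $l$.

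For the homogeneous system $H(x)=0$ on $\mathbb R^3$, the computation in (7) gives $\|w_{k+1}\|^2=\|w_k\|^2-\|w_{k+1}-w_k\|^2$. With a constant penalty, then, $H(x_k)\to0$ and $x_k\to0$ from every starting point. Convergence is thus destroyed merely by multiplying the equations by an invertible matrix function that equals the identity at the solution.

**5. The critical rate of growth.** When $c_k\to\infty$, the oscillation constructed above shrinks like $c_k^{-1/(d-2)}$, which is slow if $d$ is large. We use it to drive an additional multiplier upward.

THEOREM 6. *For every $p>0$ there is a polynomial program with four variables and four equality constraints, over $X=\mathbb R^4$ or $X=[-2,2]^4$, with the following properties. Its unique solution is $0$, and (1) holds with $\bar y=0$ and $\sigma=0$. For every $c\ge1$, Algorithm 1 with $c_k=c(k+1)^p$, started at any sufficiently small point of a fixed nonempty open cone, generates an unbounded sequence of multipliers. If $p<1$, then also the objective value exceeds $f^*+1$ infinitely often.*

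PROOF. For odd $d$ and even $N$, put

$$\gamma=\frac p{d-2},\qquad\beta=1-\gamma(N-d+2).$$

As $N$ varies, $\beta$ runs through an arithmetic progression with step $2\gamma$. Taking $d$ large, we can therefore choose $N$ so that

$$0<\beta<\min\{p,\ \tfrac12-2\gamma\},\qquad\text{and }\ \beta>p/2\ \text{ if }p<1. \tag{9}$$

Then $2\gamma<1$, and

$$\gamma(N-d-2)=1-\beta-4\gamma>\beta. \tag{10}$$

Let $F$ be given by (4) with $\kappa=0$, and let $h(s)=s^2(1-s)$. Our program, in the variables $(x,s)\in\mathbb R^3\times\mathbb R$, is

$$\text{minimize } s^2\quad\text{subject to}\quad F(x)=0,\qquad|x|^N+h(s)=0 .$$

Its feasible points are $(0,0)$ and $(0,1)$, and the objective is nonnegative. This gives the statements about the solution and (1). Let $y$ and $v$ be the multipliers of the two groups of constraints, and keep the notation $w=(x,y)$ and $\epsilon_k=\|w_k\|$. The cone of starting points is $\{w_0\in\Gamma,\ v_0>0\}$.

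*One iteration.* The pair $(x_{k+1},s_{k+1})$ minimizes

$$|x-x_k|^2+|y_k+c_kF(x)|^2+\phi_k(s)+\big(v_k+c_k|x|^N+c_kh(s)\big)^2,$$

where $\phi_k(s)=2c_ks^2+(s-s_k)^2$. Suppose that $v_k\ge0$ and $s_k\le c_k$. Then $\phi_k$ is increasing on $[1,\infty)$. Recall that $h(s)<0$ exactly when $s>1$. We make three comparisons.

First, (8) still holds. If $v_k+c_kh(s_{k+1})\ge0$, this follows by comparison with $(0,s_{k+1})$. Otherwise there is an $s'\in[1,s_{k+1})$ with $v_k+c_kh(s')=0$, and we compare with $(0,s')$.

Second, $v_{k+1}\ge0$. If not, some $s'\in[1,s_{k+1})$ makes the last square vanish at $x=x_{k+1}$, and $(x_{k+1},s')$ has a smaller value.

Third, comparison with $(x_{k+1},0)$ gives

$$2c_ks_{k+1}^2+v_{k+1}^2\le s_k^2+\big(v_k+c_k|x_{k+1}|^N\big)^2 . \tag{11}$$

Since $c_k\ge1$, the numbers $M_k=|(s_k,v_k)|$ satisfy

$$M_{k+1}\le M_k+c_k|x_{k+1}|^N\le M_k+c_k(2\epsilon_k)^N . \tag{12}$$

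If $\epsilon_k\le\eta$, stationarity in $x$ gives $w_{k+1}=w_k+c_k(V_F(w_{k+1})+e_k)$ with

$$\|e_k\|=Nv_{k+1}|x_{k+1}|^{N-1}\le N2^{N-1}M_{k+1}\,\epsilon_k^{N-d-2}\,\epsilon_k^{d+1}. \tag{13}$$

*The oscillation persists.* Let $m_k=c_k^{-1/(d-2)}$, which is a constant times $(k+1)^{-\gamma}$. Since $c_km_k^N=m_k^{N-d+2}$, we have

$$\bar M_k:=1+\sum_{j<k}c_j(8bm_j)^N=O(k^\beta).$$

By (9) and (10), there is a $k_1$ such that, for all $k\ge k_1$,

$$4bm_k\le\eta,\qquad\bar M_{k+1}\le c_k,\qquad N2^{N-1}\bar M_{k+1}(4bm_k)^{N-d-2}\le\eta,$$

$$m_{k+1}\ge m_k\max\{\tfrac12,\ 1-am_k^2\}.$$

The last inequality holds because $m_{k+1}/m_k=1-O(1/k)$ and $2\gamma<1$. We claim that, for all $k$,

$$w_k\in\Gamma,\qquad\epsilon_k\le\min\{\eta,4bm_k\},\qquad v_k\ge0,\qquad M_k\le\bar M_k . \tag{14}$$

If the starting point is small enough, then (12), (13), and Lemma 3 give inductively $\epsilon_k\le2^k\epsilon_0$, $M_k\le1$, and (14) for $k\le k_1$. Here we use $N>d+2$.

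Suppose that (14) holds for some $k\ge k_1$. Then $s_k\le c_k$, so the three comparisons are valid. They give $v_{k+1}\ge0$ and $M_{k+1}\le\bar M_{k+1}$. By (8) and (13), the step satisfies (6), so $w_{k+1}\in\Gamma$. If $\epsilon_k<bm_k$, then $\epsilon_{k+1}\le2bm_k\le4bm_{k+1}$. Otherwise $c_k^2\epsilon_k^{2d-2}\ge m_k^2$, and Lemma 3(b) gives

$$\epsilon_{k+1}\le(1-am_k^2)\,\epsilon_k\le4bm_{k+1}.$$

This proves (14).

The norm $\epsilon_k$ increases while $\epsilon_k\le am_k$, and $m_k$ decreases to zero. Hence $\epsilon_k>am_k$ at some iteration. No step more than halves the norm, so $\epsilon_k\ge am_k/2$ from then on. By Lemma 2(a) and (14), $c_k|x_{k+1}|^N$ eventually lies between two positive multiples of $k^{\beta-1}$.

*Conclusion.* If $s_{k+1}\le1$, then $v_{k+1}\ge v_k+c_k|x_{k+1}|^N$. Therefore

$$s_k\le1\ \text{ for all large }k\quad\Longrightarrow\quad\liminf k^{-\beta}v_k>0 . \tag{15}$$

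If $\{v_k\}$ were bounded, (11) would give $2c_ks_{k+1}^2\le s_k^2+O(1)$, and so $s_k\to0$. This contradicts (15). The multipliers are thus unbounded.

Now let $p<1$, and suppose that $s_k\le1$ for all large $k$. By (11) and (14), $s_k^2=O(k^{2\beta-p})$. For large $k$,

$$0\le v_k+c_k|x_{k+1}|^N\le\bar M_{k+1}\le c_k .$$

Since $h(1)=0$ and $h(2)=-4$, some $s'\in[1,2]$ satisfies $v_k+c_k|x_{k+1}|^N+c_kh(s')=0$. Comparison with $(x_{k+1},s')$ yields

$$v_{k+1}^2\le\phi_k(s')\le8c_k+(2+|s_k|)^2=o(k^{2\beta}),$$

because $0<p<2\beta$. This again contradicts (15). Hence $s_k>1$ infinitely often. □

The last part of the proof uses global minimization in Step 1, which lets $s$ jump away from zero. Combining the results, we obtain the exact threshold.

COROLLARY 7. *Let $c_k=c(k+1)^p$ with $c\ge1$ and $p\ge0$. The following are equivalent.*

(a) *$p\ge1$.*

(b) *For every problem $(P)$ with compact $X$ and a Lagrangian saddle point, every run of Algorithm 1 satisfies $\operatorname{dist}(x_k,S)\to0$.*

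(c) *For every equality constrained polynomial program over a cube with a unique solution $\bar x$ and a Lagrangian saddle point $(\bar x,\bar y)$, every run started close enough to $(\bar x,\bar y)$ satisfies $x_k\to\bar x$.*

PROOF. Theorem 1(a) with $\sigma=0$ shows that (a) implies (b), and (b) clearly implies (c). Statement (c) fails for $p=0$ by Theorem 5 with $\kappa=\kappa_0$, and for $0<p<1$ by Theorem 6. □

**6. Application to Douglas–Rachford splitting.** The Douglas–Rachford iteration for finding a common point of closed sets $A$ and $B$, with $A$ a subspace, is

$$w_{k+1}\in w_k-P_Aw_k+P_B(2P_Aw_k-w_k). \tag{16}$$

The candidate solutions are the shadows $P_Aw_k$.

THEOREM 8. *There are a three-dimensional subspace $A\subset\mathbb R^6$ and a smooth algebraic manifold $B\subset\mathbb R^6$ with $A\cap B=\{0\}$ such that the following holds. From every sufficiently small $w_0$ in a nonempty open cone, each sequence satisfying (16) is bounded, and*

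$$\liminf|P_Aw_k|>0,\qquad\liminf|w_{k+1}-w_k|>0 .$$

PROOF. Let $A=\mathbb R^3\times\{0\}$, and let $B$ be the graph of the mapping (4) with $d=5$ and $\kappa=\kappa_0$. For $w_k=(x_k,y_k)$, we have $2P_Aw_k-w_k=(x_k,-y_k)$. Its projections on $B$ are the points $(x,F(x))$ for which $x$ minimizes

$$|x-x_k|^2+|y_k+F(x)|^2 .$$

For such an $x$, (16) gives $w_{k+1}=(x,\,y_k+F(x))$. So (16) is Algorithm 1 with $c_k=1$, and Theorem 5(a) applies. □

The manifolds are tangent at their common point, and both are prox-regular and semialgebraic. These two properties give local convergence of alternating projections (Noll and Rondepierre 2016). By Theorem 8, they do not give it for Douglas–Rachford splitting.

**7. Application to explicit primal-dual methods.** Because Lemma 3 tolerates an error term, the failure does not depend on the steps being implicit.

THEOREM 9. *Let $d=5$, $c>0$, and $\Lambda\ge0$. For every sufficiently large $\kappa$, the mapping (4) has the following property. If $w_0\in\Gamma$ is small enough and*

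$$\|w_{k+1}-w_k-cV_F(w_k)\|\le\Lambda\|w_k\|^9\qquad\text{whenever }\|w_k\|\le4b/\kappa, \tag{17}$$

*then $\{w_k\}$ is bounded and $\liminf|F(x_k)|>0$.*

PROOF. Let $\kappa\ge\max\{1,\kappa_0\}$ and $\epsilon=\|w_k\|\le4b/\kappa$. On the ball of radius $5\epsilon$, we have, uniformly in $\kappa$,

$$V_F=O(\epsilon^5),\qquad\nabla V_F=O(\epsilon^4). \tag{18}$$

Hence $w_{k+1}-w_k=O(\epsilon^5)$, and $\|w_{k+1}\|\le5\epsilon$ for large $\kappa$. It follows that $V_F(w_{k+1})-V_F(w_k)=O(\epsilon^9)$. The step therefore has the form in (6) with $e=O(\epsilon^9)$, and $\|e\|\le\eta\epsilon^6$ once $\kappa$ is large. Proposition 4 and Lemma 2(a) finish the proof. □

By (18), condition (17) holds, with $\Lambda$ independent of large $\kappa$, for each of the following methods:

- the Arrow–Hurwicz iteration $w_{k+1}=w_k+cV_F(w_k)$;
- the extragradient method $w_{k+1}=w_k+cV_F(w_k+cV_F(w_k))$;
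- the linearized augmented Lagrangian method with any fixed penalty $\sigma\ge0$,

$$x_{k+1}=x_k-c\nabla F(x_k)^*\big(y_k+\sigma F(x_k)\big),\qquad y_{k+1}=y_k+cF(x_{k+1}).$$

Thus, for any fixed parameters, each of them fails locally on some polynomial system with a unique solution. The Łojasiewicz property and a saddle point cannot, by themselves, replace the regularity assumptions in the local convergence theory of these methods.
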